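# Tile and Sum Suffice: Local Completeness and Composition of SPMD Strategies for Analytic Operations, with Quasi-Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

SPMD partitioners such as PartIR describe parallelism with two loop actions, tile and sum, and build a plan for a device mesh from one strategy per axis. We ask whether these two design decisions can rule out an efficient parallelization. We study real-analytic operations in Abelson's model: words are exact reals, local computation is analytic and free, each input lives on one device, and programs must be correct near generic inputs. In this model the two actions are:

1. **Complete.** If every split of the devices into two sides admits some protocol with $k$ words, then $k^{O(\log k)}$ scalar AllReduces compute the operation exactly. The bound is independent of the number of devices and of all tensor sizes.
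2. **Composable.** On a two-dimensional mesh, the same bound follows from the row splits and the column splits alone.
3. **Scalable from two devices.** For a permutation-equivariant operation, one balanced split is enough.

For symmetric polynomial operations on sufficiently many slices, with algebraic protocols, the bound improves to $2k$.

## 1 Introduction

A partitioner turns a single-device program into a distributed one. PartIR, by Alabed et al. [1], does this with a very small vocabulary. A loop over a mesh axis either concatenates the results of its iterations (`#tile`) or reduces them (`#sum`). A registry lists the loops that each operation admits, and strategies on different axes are combined by nesting loops. GSPMD [2] and TOAST [3] rest on similar per-operation rules.

Alabed et al. observe that parallel and contracting dimensions carry enough information to partition their models, and that their strategies compose. Both observations concern the operations they implemented. Neither is evident for operations in general.

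An operation might have a cheap two-device algorithm with many rounds of nonlinear messages that looks nothing like a reduction. Such an algorithm need not say how to use a third device. Likewise, an operation might have one algorithm for row sharding and an unrelated one for column sharding. Nesting them fails, because the row algorithm calls local subroutines about which the column algorithm says nothing.

We prove that both observations hold for every analytic operation, locally and up to quasi-polynomial overhead. We assume no symmetry, no associativity and no syntactic form. The sums are derived from the mere existence of cheap two-device protocols.

### 1.1 Contributions

All results are in the local, real-valued model of Section 2.

- A completeness theorem: the worst two-device cost of an operation determines its AllReduce cost on any number of devices, up to a quasi-polynomial (Theorem 1).
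- A composition theorem for arbitrary, unrelated strategies on two mesh axes (Theorem 2).
- A one-split criterion for operations that treat the slices of a dimension symmetrically (Corollary 3).
- A bound that is optimal up to a constant for polynomial operations on unreduced operands, and for symmetric polynomials on many slices, against algebraic protocols (Theorem 4).

## 2 Background

### 2.1 Operations

Device $i\in[n]$ holds $x_i\in X_i$, where $X_i\subseteq\mathbb R^{d_i}$ is open and connected. Put $X=\prod_iX_i$. An *operation* is an analytic map $F=(F_1,\dots,F_n)$ on $X$, and device $i$ must output the vector $F_i(x)$. A replicated result, such as a loss, is the case where all $F_i$ are equal.

All functions below are real-analytic on neighbourhoods of the arguments that occur. This prevents a device from packing many numbers into one word. An object exists *generically* if every nonempty open subset of $X$ contains a nonempty open set on which it exists.

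### 2.2 Tile and sum loops

A *sum program of width $w$* computes scalars

$$s_l=\sum_{i=1}^n\varphi_{il}(x_i,s_1,\dots,s_{l-1}),\qquad l=1,\dots,w,$$

and outputs $F_i(x)=\psi_i(x_i,s_1,\dots,s_w)$. In the terms of [1], this is $w$ scalar `#sum` loops followed by a `#tile` loop, with arbitrary device-local bodies. It lowers to $w$ scalar AllReduces. Let $\mathrm{AR}(F)$ be the least width that is achievable generically.

### 2.3 Arbitrary two-device strategies

A *cut* $S\subseteq[n]$ merges the devices into two sides, holding $x_S$ and $x_{S^c}$. Following Abelson [4], a *protocol with $k$ words* is a sequence of real messages $m_1,\dots,m_k$. Each message is $m_l=\mu_l(x_S,m_{<l})$ or $m_l=\mu_l(x_{S^c},m_{<l})$. Each side then computes its outputs from its own inputs and the transcript. Let $\mathrm C_S(F)$ be the least $k$ that is achievable generically.

The two sides can simulate a sum by exchanging partial sums, so

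$$\max_S \mathrm C_S(F)\le 2\,\mathrm{AR}(F).\tag{1}$$

**Examples.** Softmax has width one. Prefix sums $F_i=x_1+\dots+x_i$ cost one word across a contiguous cut. Across the odd–even cut they cost at least $\lfloor n/2\rfloor$, the rank of $\partial F_{\rm even}/\partial x_{\rm odd}$. By (1), they have no narrow sum program.

## 3 Two loop actions are enough

The main theorem says that an expensive cut is the only obstruction to a narrow sum program. Throughout, $k\ge2$ and all implied constants are absolute.

**Theorem 1 (Completeness).** *Let $F$ be an analytic operation on $n\ge2$ devices, with $\mathrm C_S(F)\le k$ for every cut $S$. Then*

$$\mathrm{AR}(F)\le k^{O(\log\min(n,k))}.$$

*Moreover, generically there is an open set on which, for every $\varepsilon\in(0,\frac12)$, a sum program of width $O(k^3\log(1/\varepsilon))$ computes $F$ to within $\varepsilon$.*

Now arrange the devices in a two-dimensional mesh. A *row cut* is a union of rows, and a *column cut* is a union of columns.

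**Theorem 2 (Composition).** *Let $F$ be an analytic operation on a two-dimensional mesh of $n\ge2$ devices, with $\mathrm C_S(F)\le k$ for every row cut and every column cut. Then $\mathrm{AR}(F)\le k^{O(\log\min(n,k))}$ on the full mesh.*

For example, suppose $F$ has a sum program of width $k/2$ when each row is one device, and another when each column is one device. Theorem 2 applies even if the two programs share no intermediate value. On a mesh of fixed size the overhead is polynomial.

Call $F$ *equivariant* if all $X_i$ are equal and permuting the inputs permutes the outputs in the same way. Here $x_i$ should be read as one slice of a tensor dimension, such as one example or one token.

**Corollary 3 (One split).** *Let $F$ be analytic and equivariant. If $\mathrm C_S(F)\le k$ for one set $S$ of size $\lfloor n/2\rfloor$, then $\mathrm{AR}(F)\le k^{O(\log k)}$.*

A sum program over slices remains one when the slices are grouped onto devices. So if a dimension can be halved at a cost independent of its length, it can be sharded over any number of devices at such a cost.

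## 4 Proof architecture

The proof has four stages. We sketch them here and give the details in Appendices A–C.

1. **Reduce to a gradient.** Pairing the outputs with cotangents turns $F$ into part of the gradient of a scalar function $f$. Cheap cuts force the corresponding blocks of the Hessian of $f$ to have low rank.

2. **Find hidden sums.** Low rank across all cuts implies
$$f(x)=\operatorname*{crit}_{t\in\mathbb R^r}\ \sum_i g_i(x_i,t),\qquad r=O(k^3),$$
where crit denotes the value at a nondegenerate critical point. A familiar instance is $\log\sum_ie^{x_i}=\operatorname{crit}_t\,(t-1+\sum_ie^{x_i-t})$. Once $t$ is known, the gradient is local. Iterating on $t$ gives the approximate part of Theorem 1.

3. **Replace the protocol by samples.** To find $t$ exactly, one side solves for $t$ against public stand-ins for the other side's input. If any cheap protocol exists, then for one of the two sides a few such solutions reduce the remaining uncertainty by a dimension. Each sample is an instance of the *same* problem, so a strategy for another cut can compute it. This is why strategies compose.

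4. **Remove the dependence on $n$.** Recursive halving alone costs $k^{O(\log n)}$. We show that only $k^{O(1)}$ exceptional devices need the recursion. All other devices just add up the vectors $\partial_tg_i$ at public values of $t$.

## 5 When the overhead is constant

A `#sum` loop leaves an *unreduced* value $x_1+\dots+x_n$, of which each device holds one term. For consumers of such values we can match (1) up to a constant. Call a protocol *algebraic* if its message functions are algebraic.

**Theorem 4.** *Let every device be required to output the same polynomial map $F$. In each of the following cases, $\mathrm{AR}(F)\le2k$.*

*(a) $F=\Phi(x_1+\dots+x_n)$, and $\Phi(x+y)$ has an algebraic two-device protocol with $k$ words on some nonempty open set.*

*(b) $F$ is symmetric of degree at most $D$ in $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2\binom{d+D}{D}$, and a cut of size $\lfloor n/2\rfloor$ has an algebraic protocol with $k$ words on some nonempty open set.*

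The proof, in Appendix D, moves $x$ and $y$ to infinity with $x+y$ fixed. In the limit every message becomes a linear query.

## 6 Discussion and limitations

**Local validity.** Our programs are correct on neighbourhoods of generic inputs, and different neighbourhoods may need different programs. We do not bound the cost of selecting one. Piecewise-analytic operations are covered inside each piece.

**Cost model.** We count real words only. The local functions come from the implicit function theorem, and we claim nothing about their running time or numerical stability. The theorems concern what the two loop actions can express. They do not say that a propagation pass will find the program.

**Replication.** An input held by every device can be frozen as a constant of $F$. Inputs replicated along only one mesh axis are not covered by Theorem 2.

**Size of the overhead.** The general bounds are informative when $k$ is much smaller than the data, as for normalizations and pooled statistics. We have not proved that a superpolynomial, or even superlinear, overhead is necessary.

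**Why rank is not enough.** Luo and Tsitsiklis [5] consider a root of a polynomial with coefficient vector $x+y$. Its mixed Hessian has bounded rank, yet it needs a number of words linear in the degree. The exact part of Theorem 1 therefore cannot follow from stage 2 alone.

## 7 Related work

Abelson [4] introduced the two-device model and the Hessian rank bound used in Lemma 5. Luo and Tsitsiklis [5] strengthened the lower bound method. Our results go in the other direction, from two-device protocols to structured programs on many devices.

The closest question is that of Draisma, Kushilevitz and Weinreb [6], who ask whether two-party cuts determine multiparty bit complexity. For deterministic protocols and a fixed number of players, they derive a polynomial relation from a generalized log-rank conjecture, using any family of cuts that separates all pairs. For randomized protocols they prove an exponential gap. Theorems 1 and 2 are unconditional analytic counterparts in which the number of players disappears from the bound and all communication is by summation. They imply nothing about bits.

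Several classical results derive additivity from small summaries. These include Koopman's theorem on sufficient statistics [7], Gorman's theorem on separable functions [8], and the solution of the row-and-column aggregation equation by Aczél and Maksa [9]. None allows interaction. Szegedy [10] relates bounded bit communication across all cuts to programs over commutative monoids. For inputs that are already additive shares, Hatami, Hosseini and Lovett [11] convert protocols into parity decision trees, and Li, Nguyen and Woodruff [12] convert streaming algorithms into linear sketches. Theorem 4(a) is an algebraic analogue of these two results.

We borrow four techniques. Lemma 5 is reverse-mode differentiation [13]. The crit representation is a generating family in the sense of symplectic geometry [14]. The phase structure of our solver resembles the argument of Aho, Ullman and Yannakakis [15]. Appendix D uses the limiting idea behind Borel's fixed-point theorem [16].

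## 8 Conclusion and Future Work

For analytic operations near generic inputs, cheap two-device strategies force a program made of tile and sum loops, and strategies on two axes always compose. The overhead is quasi-polynomial in the two-device cost and does not depend on scale. The main open questions are whether it can be made polynomial, and whether composition survives partial replication of inputs.

## A The additive normal form

### A.1 Conventions

To *shrink* is to pass to a nonempty connected open subset. Our conclusions are generic, so we may start from any open set and shrink finitely often. We use three standard facts.

- An analytic matrix on a connected open set has its maximal, or *generic*, rank on a dense open set. An upper bound on the rank that holds on an open subset holds everywhere.
- If $v$ has constant rank and $du$ lies in the span of $dv$, then $u$ is locally an analytic function of $v$.
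- Nested nondegenerate critical points form a joint nondegenerate critical point, by the Schur complement formula.

### A.2 Reduction to a gradient

Give device $i$ an extra input $\lambda_i$, and put $f=\sum_i\lambda_i\cdot F_i(x)$. From now on $x_i$ includes $\lambda_i$. Write $\xi=\nabla f$, viewed as an operation in which device $i$ outputs $\xi_i$. Write $H$ for the Hessian of $f$. Since $F_i=\partial f/\partial\lambda_i$, fixing $\lambda$ shows that $\mathrm{AR}(F)\le\mathrm{AR}(\xi)$.

**Lemma 5.** *If $\mathrm C_S(F)\le k$, then $\mathrm C_S(\xi)\le3k$ and $\operatorname{rank}H[S,S^c]\le3k$.*

*Proof.* After the protocol for $F$ we have $f=f_1(x_S,m)+f_2(x_{S^c},m)$. For $l=k,\dots,1$, both sides learn the adjoint

$$\bar m_l=\partial_{m_l}f_1+\partial_{m_l}f_2+\sum_{j>l}\bar m_j\,\partial_{m_l}\mu_j$$

by sending one word each. By the chain rule, $\xi_S=\partial_{x_S}f_1+\sum_l\bar m_l\,\partial_{x_S}\mu_l$, and likewise for the other side. Thus $\xi_S$ depends on $x_{S^c}$ only through $3k$ words, which bounds the rank. ∎

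### A.3 Hidden sums

**Proposition 6.** *Suppose $\operatorname{rank}H[S,S^c]\le\rho$ for every cut, where $\rho\ge1$. After shrinking, there are $r\le9\rho^3$ and $G(x,t)=\sum_ig_i(x_i,t)$, with $t\in\mathbb R^r$, such that:*

*(a) $G(x,\cdot)$ has a nondegenerate critical point $t(x)$ with value $f(x)$;*

*(b) each coordinate of $t(x)$ is a function of $(x_j,\xi_j)$ for a single device $j$.*

*Proof.* Shrink so that every minor of $H$ vanishes everywhere or nowhere. We work near a base point $x^\circ$.

*Step 1: set aside a few devices.* For a set $K$ of devices, a *separated minor in $K$* is a nonsingular submatrix $H[R,C]$ whose coordinate sets $R$ and $C$ are owned by disjoint subsets of $K$. Let $q(K)\le\rho$ be the largest size of such a minor.

Start with $K=[n]$. While deleting some set of at most $3q(K)$ devices lowers $q(K)$, delete that set. At most $3\rho^2$ devices are deleted in total. Let $q$ be the final value of $q(K)$.

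Choose separated minors $(R,C_1)$, $(R_2,C_2)$ and $(R_3,C_3)$ of size $q$ in $K$. By the stopping rule, the second can avoid the owners of $R\cup C_1$, and the third the owners of $R\cup C_1\cup C_2$.

For $l=2,3$, the matrix $H[R\cup R_l,\,C_1\cup C_l]$ has disjoint row and column owners. It therefore has rank $q$, and the rows $R$ span its row space. Hence $H[R,C_l]$ is nonsingular for $l=1,2,3$.

Let $L$ be $K$ without the owners of $R$, and let $J=[n]\setminus L$. Then $|J|\le3\rho^2+\rho$. Put $s=\xi_R$, which is empty if $q=0$.

*Step 2: make $L$ additive.* Fix $i\in L$. At least two of the sets $C_l$ contain no coordinate of $i$, so $(x_i,x_J,s)$ is a submersion. On the columns of $L\setminus\{i\}$, the rows $R$ have rank $q$. By maximality of $q$, they span the rows of device $i$ on these columns. Therefore $d\xi_i\in\operatorname{span}(dx_i,dx_J,ds)$, and

$$\xi_i=\Xi_i(x_i,x_J,s).$$

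We claim that $D_i=\partial_{x_i}\Xi_i$ is symmetric. Given tangent vectors $\delta,\delta'$ of $X_i$, extend them to vectors $\hat\delta,\hat\delta'$ killed by $ds$. Use one of the two available sets $C_l$ for each extension. For $j\in L$ we have $(H\hat\delta)_j=D_j\hat\delta_j$. The two extensions share only device $i$, so $\hat\delta'\cdot H\hat\delta=\delta'\cdot D_i\delta$. Symmetry of $H$ proves the claim.

By the Poincaré lemma, $\Xi_i=\partial_{x_i}\gamma_i(x_i,x_J,s)$ for some $\gamma_i$. The differential of $f-\sum_{i\in L}\gamma_i$ lies in $\operatorname{span}(dx_J,ds)$, so this difference equals some $\gamma_0(x_J,s)$. With $\Gamma=\gamma_0+\sum_{i\in L}\gamma_i$ we get $f(x)=\Gamma(x,s(x))$.

Differentiating this identity in the coordinates $C_1$ gives $\Gamma_s\,H[R,C_1]=0$. So $\Gamma_s=0$ at $s(x)$. Differentiating that equation in the coordinates $R_2$ gives

$$\Gamma_{ss}\,H[R,R_2]=-(\partial_s\Xi_{R_2})^{\mathsf T}.$$

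The right side is invertible, because $H[R_2,C_2]=\partial_s\Xi_{R_2}\,H[R,C_2]$. Hence $\Gamma_{ss}$ is invertible, and

$$f=\operatorname*{crit}_s\Big[\gamma_0(x_J,s)+\sum_{i\in L}\gamma_i(x_i,x_J,s)\Big].\tag{2}$$

*Step 3: compress each device in $J$.* Fix $j\in J$, and let $y$ denote all other inputs. Write $x_j=(x',x'')$, where the rows of $x'$ form a basis of the row space of $H[j,y]$. Then $\dim x'\le\rho$. We can include in $x'$ all coordinates of $R$ owned by $j$, since their rows are independent on $C_1$. Put $\iota(u)=(u,x''^\circ)$.

The map $x_j\mapsto\nabla_yf(x_j,y)$ has constant rank $\dim x'$, and this rank is attained on the slice $x''=x''^\circ$. So there is a unique nearby analytic $u(x_j,y)$ with

$$\nabla_yf(\iota(u),y)=\nabla_yf(x_j,y).$$

On the slice, $u=x'$. Define

$$v=\partial_{x'}f(\iota(u),y),\qquad \chi=f(x_j,y)-f(\iota(u),y)+u\cdot v.$$

Then $d_y\chi=u\cdot d_yv$. At the base point $d_yv=H[x',y]$ is surjective. Hence $\chi=\chi_j(x_j,v)$, with $\partial_v\chi_j=u$. On the slice, $\chi_j=x'\cdot v$. It follows that

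$$f(x_j,y)=\operatorname*{crit}_{u,v}\big[\chi_j(x_j,v)-u\cdot v+f(\iota(u),y)\big].\tag{3}$$

The critical point is nondegenerate, since the Hessian in $(u,v)$ at the base point has the form $\begin{pmatrix}*&-I\\-I&0\end{pmatrix}$.

*Step 4: assemble.* Identity (3) holds for all nearby $y$. Apply it to each $j\in J$ in turn, and then apply (2). With $t=((u_j,v_j)_{j\in J},s)$ this gives

$$G=\sum_{j\in J}\big(\chi_j(x_j,v_j)-u_j\cdot v_j\big)+\gamma_0(\iota(u),s)+\sum_{i\in L}\gamma_i(x_i,\iota(u),s).$$

Assign the terms that contain no input to any one device. We have $r\le2\rho|J|+\rho\le9\rho^3$, which proves (a).

For (b), note that $\xi_j=\partial_{x_j}\chi_j(x_j,v_j)$, and that $\partial_v\partial_{x'}\chi_j=I$ at the base point. So $(x_j,\xi_j)$ determines $v_j$, and then $u_j=\partial_v\chi_j$. Finally, stationarity says that $s$ and $v$ are the $R$-coordinates and the $x'$-coordinates of $\xi(\iota(u),x_L)$. Thus $s$ is a subvector of $v$. ∎

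## B Finding the critical point exactly

### B.1 Systems, states and copies

Fix $G$ as in Proposition 6, with $r\ge1$. (If $r=0$, no communication is needed.) Put $p_i=\partial_tg_i$ and $P_i(t')=\partial_{x_i}p_i(x_i,t')$. For a set $S$, let $p_S=\sum_{i\in S}p_i$, and let $P_S$ be the block row $(P_i)_{i\in S}$. A bare $t$ means $t(x)$. Then

$$\sum_ip_i(x_i,t)=0,\qquad dt=-G_{tt}^{-1}\sum_iP_i(t)\,dx_i.\tag{4}$$

Fix an integer $\kappa\ge r$. A cut $S$ is *cheap* if generically it has a protocol with $\kappa$ words whose transcript determines $t$ and $p_S(x_S,t)$. The trivial cut is cheap.

Let $T(S)$ be the least number of scalar sums that generically determine $t$ when the inputs outside $S$ are public parameters. A sum over a subset of devices is a sum with some zero terms, and so is a broadcast by one device. Hence $T(\emptyset)=0$ and $T(\{i\})\le r$.

**States.** We build programs using extra public real parameters, called seeds, which are fixed to constants at the end. A *state* consists of a connected open set $Z$ of pairs $z=(x,\text{seeds})$ and an analytic map $\pi$ on $Z$. The map lists the seeds, the public inputs and the sums computed so far. A quantity is *public* if it is a function of $\pi$. We always shrink $Z$ so that the matrices on $Z$ under discussion have constant rank. The fibres of $\pi$ are then submanifolds of $X$.

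**Copies.** After shrinking, $Z$ has coordinates $(\pi',\eta)$, where $\pi'$ labels the fibre and $\eta$ ranges over a box $\Omega$. For a new seed $\omega\in\Omega$, the *copy* $x^\omega$ is the input at the point $(\pi',\omega)$. It is public, it lies in the fibre of $x$, and it equals $x$ when $\omega=\eta$.

The hybrid map $(z,\omega)\mapsto(x_S,x^\omega_{S^c})$ is a submersion to $X$ where $\omega=\eta$, hence generically. After shrinking, we can therefore make $t(x_S,x^\omega_{S^c})$ public with $T(S)$ sums. These sums depend only on $x_S$ and public data.

Rank statements involving $\kappa$ copies refer to generic points of $Z\times\Omega^\kappa$. Shrinking $Z$ does not affect them.

### B.2 One side can always make progress

Consider a state whose fibres are products $A\times B$ across a cut. We use $A$ and $B$ also as names for the two sides. Let $U(t')$ be the row space of $P_A(t')$ restricted to the tangent space $TA$. Define $V(t')$ likewise for $B$. Put $a=\dim U(t)$ and $b=\dim V(t)$.

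By (4), the map $y\mapsto t(x_A,y)$ on $B$ has rank $b$. Let $\Sigma_A$ be the germ of its image at $t$. Define $\Sigma_B$ symmetrically.

A *sampler for $A$* is an analytic map $\theta(z,\omega)$ on $Z\times\Omega$ with the following property. For each $z$ there is $\eta\in\Omega$ with $\theta(z,\eta)=t$, near which $\theta(z,\cdot)$ is a submersion to $\Sigma_A$. An example is $t(x_A,x_B^\omega)$. Side $A$ is *ready* if every sampler satisfies, generically,

$$U(t)\cap\big(U(\theta(z,\omega^1))+\dots+U(\theta(z,\omega^\kappa))\big)\ne0.$$

Samplers and readiness for $B$ are defined symmetrically.

**Lemma 7.** *If the cut is cheap and $a+b>0$, then $A$ or $B$ is ready.*

*Proof.* Shrink so that a protocol for the cut is valid. For each message $j\le l$ sent by $A$, restrict $\partial_{x_A}\mu_j$ to $TA$, and let $\alpha_l$ be the span of these covectors. Define $\beta_l$ likewise. By induction, the first $l$ messages have zero derivative along $(\delta,\delta')\in TA\times TB$ exactly when $\alpha_l$ kills $\delta$ and $\beta_l$ kills $\delta'$.

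The transcript determines $t$ and $p_A=-p_B$. So every vector killed by $\alpha_\kappa$ is killed by $P_A(t)$. This gives $U(t)\subseteq\alpha_\kappa$, and likewise $V(t)\subseteq\beta_\kappa$.

Shrink so that all these spaces and their intersections have constant dimension. Let $l$ be least such that $\alpha_l\cap U(t)\ne0$ or $\beta_l\cap V(t)\ne0$. Suppose $A$ sends message $l$; the other case is symmetric. Then $\alpha_l\cap U(t)\ne0$ and $\beta_{l-1}\cap V(t)=0$.

Fix $z$. Let $B'\subseteq B$ consist of the $y$ for which $(x_A,y)$ produces the same first $l-1$ messages as $x$. Its tangent space is the kernel of $\beta_{l-1}$. Since $\beta_{l-1}\cap V(t)=0$, the map $y\mapsto t(x_A,y)$ still has rank $b$ on $B'$. So the image of $B'$ is all of the germ $\Sigma_A$.

The space $\alpha_l$ depends only on $x_A$ and the first $l-1$ messages, so it is constant along $B'$. Thus one space of dimension at most $\kappa$ meets $U(t')$ nontrivially for every $t'\in\Sigma_A$. Each such $U(t')$ has dimension $a$, and no sum of $\kappa+1$ of them is direct.

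Take any sampler. For this $z$, let $e_j$ be the generic dimension of a sum of $j$ sampled spaces. We have shown that $\kappa+1$ samples with seeds near $\eta$ span fewer than $(\kappa+1)a$ dimensions. By analyticity, $e_{\kappa+1}<(\kappa+1)a$.

By symmetry of the samples and submodularity of dimension, the increments $e_{j+1}-e_j$ do not increase. Hence $e_{\kappa+1}<e_\kappa+a$. Setting one seed equal to $\eta$ cannot raise the dimension. So adding $U(t)$ to $\kappa$ generic samples adds fewer than $a$ dimensions, which is the claim. ∎

**Lemma 8 (Halving).** *If $S=S'\sqcup S''$ and some cheap cut has $S'$ and $S''$ on opposite sides, then*

$$T(S)\le2r\kappa\max\big(T(S'),T(S'')\big).$$

*Proof.* We keep the fibres products across that cut. Suppose $a+b>0$. By Lemma 7 some side is ready, say the side $A$ that contains $S'$. Draw copies $x^1,\dots,x^\kappa$, and make the points $t^j=t(x_A,x^j_B)$ public. This costs $\kappa T(S')$ sums and preserves the product structure.

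Now $p_A(x_A,t^j)=-p_B(x_B^j,t^j)$ is public. So each $U(t^j)$ vanishes on the new space $TA$. By readiness, so does a nonzero element of $U(t)$. Thus $a$ drops, and $b$ does not grow.

After at most $2r$ phases, $a=b=0$. By (4), $t$ is then constant on fibres, hence public. ∎

### B.3 Few devices need the recursion

Call disjoint sets of devices $S_1,\dots,S_m$ *freely separable groups* if every division of them into two classes is induced by a cheap cut. For $J\subseteq[m]$ put $S_J=\bigcup_{i\in J}S_i$. Put $h=r(r\kappa+2\kappa+1)$.

**Lemma 9.** *For freely separable groups,*

$$T(S_{[m]})\le(r+1)^2\Big(2h+\kappa\max_{|J|\le rh^2}T(S_J)\Big).$$

*Proof.* In this proof, indices refer to groups. Inputs outside the groups are public and are omitted from the notation.

*Invariant.* We maintain a partition $[m]=J\sqcup L$ and a list $\Theta$ of at most $r\kappa$ public points of $\mathbb R^r$. Put $\phi_i(x_i)=(p_i(x_i,t'))_{t'\in\Theta}$. For $I\subseteq L$, let $M_I$ be the level set of $\phi_I=\sum_{i\in I}\phi_i$ through $x_I$, with $\Theta$ held fixed. Every fibre has the form

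$$A\times M_L,\qquad A\subseteq X_J.$$

Initially $J$ and $\Theta$ are empty. Define subspaces of $\mathbb R^r$ by

$$W_J=P_J(t)\,TA,\qquad W_I=P_I(t)\,TM_I\quad(I\subseteq L).$$

For $I\subseteq I'\subseteq L$ we have $W_I\subseteq W_{I'}$. If $W_J=W_L=0$, then $t$ is public by (4). Otherwise we run a phase that either lowers $\dim W_L$, or lowers $\dim W_J$ while leaving $L$ and $\Theta$ unchanged.

*Choosing a cut.* Draw copies $x^1,\dots,x^\kappa$ and put

$$t^j=t(x_J,x_L^j),\qquad \bar t^j=t(x^j).$$

The points $\bar t^j$ are already public. For $i\in L$, stack $d\phi_i$, $P_i(t)$, all $P_i(t^j)$ and all $P_i(\bar t^j)$ into a matrix $N_i$. It has at most $h$ rows. Write $N_I=(N_i)_{i\in I}$.

There is a partition $L=E\sqcup L_1\sqcup L_2$, with $|E|\le h^2$, such that $N_{L_1}$ and $N_{L_2}$ generically have the same column space. To find it, choose at most $h$ groups that span the column space of the groups not yet in $E$. If the remaining groups span it too, call the two sets $L_1$ and $L_2$. Otherwise move the chosen groups to $E$ and repeat. Each repetition lowers the rank.

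Put $L'=L_1\cup L_2$. Matrices with equal column spaces have equal left kernels, so:

> (∗) The rows of $N_{L_1}$, $N_{L_2}$ and $N_{L'}$ satisfy the same linear relations.

Now $\dim W_I$ is the rank of $d\phi_I$ stacked on $P_I(t)$, minus the rank of $d\phi_I$. So (∗) gives $W_{L_1}=W_{L_2}=W_{L'}$.

We use two moves. Each costs at most $h$ sums and preserves the form of the fibres.

- To *promote* $E$, make $\phi_E$ public and move $E$ to $J$. The fibre becomes $(A\times M_E)\times M_{L'}$.
- To *append* $\kappa$ public points, add them to $\Theta$ and compute $p_L$ at each of them, for the current $L$.

If $W_{L'}\ne W_L$, promote $E$. This lowers $\dim W_L$ and ends the phase.

Otherwise $W_{L_1}=W_{L_2}=W_{E\cup L_1}=W_L$. For the analysis only, consider the state in which $\phi_{L_2}$ is also public. Its fibres are products

$$(A\times M_{E\cup L_1})\times M_{L_2}$$

across a cheap cut. We check that our copies supply samplers for this state.

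- Moving $x_L$ in $M_L$ moves $t$ with rank $\dim W_L$. Moving only $x_{L_2}$ in $M_{L_2}$ gives the same rank, hence the same image germ. So the $t^j$ come from a sampler for the first side.
- Moving $x$ in $A\times M_L$ moves $t$ with rank $\dim(W_J+W_L)$. Moving only the first side gives the same rank. So the $\bar t^j$ come from a sampler for the second side.

By Lemma 7, one of the two sides is ready.

*Case 1: the second side is ready.* There are row vectors $c_0,\dots,c_\kappa$ with $c_0W_{L_2}\ne0$ such that

$$c_0P_I(t)-\sum_{j\ge1}c_jP_I(\bar t^j)$$

lies in the row space of $d\phi_I$ for $I=L_2$. By (∗), the same holds for $I=L'$. Promote $E$ and append the $\bar t^j$. The new $W_L$ lies inside the old one and is killed by $c_0$, so its dimension drops.

*Case 2: the first side is ready.* Make the $t^j$ public, using $\kappa T(S_J)$ sums. This only shrinks $A$. As in Lemma 8, each $P_J(t^j)$ vanishes on the new $TA$.

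By readiness, there are $c_0,\dots,c_\kappa$ with $c_0(W_J+W_L)\ne0$ such that

$$c_0P(t)-\sum_{j\ge1}c_jP(t^j)$$

vanishes on the old $TA\times TM_{E\cup L_1}$. Here $P=P_{J\cup E\cup L_1}$.

If $c_0W_J\ne0$, then $c_0$ kills the new $W_J$, so $\dim W_J$ drops. We end the phase without promoting or appending.

Otherwise $c_0W_{L'}=c_0W_L\ne0$. The displayed covector vanishes on $TM_{L_1}$, which is a linear relation among the rows of $N_{L_1}$. By (∗), the relation holds on $L'$. Promote $E$ and append the $t^j$. As in Case 1, $\dim W_L$ drops.

*Counting.* We promote or append only when $\dim W_L$ drops, which happens at most $r$ times. So $|\Theta|\le r\kappa$ and $|J|\le rh^2$ throughout. Before, between and after these drops, $\dim W_J$ drops at most $r$ times in a row. There are therefore at most $(r+1)^2$ phases, each costing at most $2h+\kappa T(S_J)$. ∎

**Proposition 10.** *For $m\ge2$ freely separable groups,*

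$$T(S_{[m]})\le(2r\kappa)^{O(\log\min(m,\,2r\kappa))}\big(1+\max_iT(S_i)\big).$$

*Proof.* For nonempty $J$, repeated use of Lemma 8 gives $T(S_J)\le(2r\kappa)^{\lceil\log_2|J|\rceil}\max_iT(S_i)$. Insert this in Lemma 9, where $|J|\le\min(m,rh^2)$ and $h=(2r\kappa)^{O(1)}$. ∎

## C Completeness and composition

Suppose Proposition 6 applies, and let $S$ be a cut with $\mathrm C_S(F)\le k$. By Lemma 5, the two sides can compute $\xi$ with $3k$ words. By Proposition 6(b), they can then announce $t$, followed by $p_S(x_S,t)$. So the cut is cheap for

$$\kappa=3k+2r.$$

Once $t$ is public, device $i$ computes $\xi_i=\partial_{x_i}g_i(x_i,t)$. Hence $\mathrm{AR}(F)$ is at most any bound on $T([n])$ that holds for every starting open set.

**Proof of Theorem 1.** Lemma 5 and Proposition 6 give $r=O(k^3)$. The single devices are freely separable, and $T(\{i\})\le r$. Proposition 10 gives the exact bound.

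For the approximate bound, start at $t^\circ=t(x^\circ)$ and iterate

$$t'\leftarrow t'-G_{tt}(x^\circ,t^\circ)^{-1}\sum_ip_i(x_i,t').$$

Each step uses $r$ sums. On a small enough neighbourhood of $x^\circ$, each step halves the distance to $t(x)$, and the output error after $l$ steps is at most $2^{-l}$. ∎

**Proof of Theorem 2.** We may assume at least two rows and two columns, since otherwise Theorem 1 applies. We first bound the Hessian rank across an arbitrary cut $S$.

Apply Proposition 6 with the mesh rows as devices. Differentiating $\xi_i=\partial_{x_i}g_i(x_i,t(x))$ shows that, on an open set, $H=\Delta+H'$. Here $\Delta$ is block diagonal, with one block $\Delta^i$ per mesh row, and $\operatorname{rank}H'\le r_0=O(k^3)$. Let $Q^i$ be the submatrix of $\Delta^i$ with rows in $S$ and columns outside $S$. Then

$$\operatorname{rank}H[S,S^c]\le r_0+\sum_i\operatorname{rank}Q^i.$$

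Choose a uniformly random column cut $Y$. In each $Q^i$, keep the matrix rows owned by devices in $Y$ and the matrix columns owned by devices outside $Y$. Devices in one mesh row lie in different mesh columns, so these two selections are independent. Each selection keeps at least half of the rank in expectation, as one sees by fixing a basis of rows or columns.

The kept pieces form a block-diagonal submatrix of $\Delta[Y,Y^c]$. By Lemma 5, that matrix has rank at most $3k+r_0$. Therefore

$$\operatorname{rank}H[S,S^c]\le r_0+4(3k+r_0)=O(k^3).$$

Proposition 6 now applies to the individual devices, with $r=k^{O(1)}$. All row cuts and column cuts are cheap for this system.

The column cuts make the devices of any one row freely separable. Proposition 10 thus bounds $T(\text{row})$ by $k^{O(\log\min(n,k))}$. The row cuts make the rows freely separable. A second use of Proposition 10 gives a bound of the same form for $T([n])$. ∎

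**Proof of Corollary 3.** By equivariance, every cut of size $\lfloor n/2\rfloor$ costs at most $k$. Any smaller set $S$ is the intersection of two sets of size $\lfloor n/2\rfloor$. These two cuts group the inputs into a $2\times2$ mesh, possibly with empty cells, in which $S$ is one cell. Theorem 2 for four devices and (1) give $\mathrm C_S(F)\le k^{O(1)}$. Larger sets are covered by complementation. Now apply Theorem 1. ∎

## D Proof of Theorem 4

**Part (a).** Let $x,y\in\mathbb R^N$ and $z=x+y$. Let $\mathbb K$ be the algebraic closure of $\mathbb C(x,y)$. Let $\alpha_l\subseteq\mathbb K^N$ be spanned by the vectors $\partial_x\mu_j$ for $j\le l$, and let $\beta_l$ be spanned by the $\partial_y\mu_j$. These spaces have three properties.

1. They start at zero and are nested, and $\dim\alpha_l+\dim\beta_l$ grows by at most one per step.
2. For $\delta\in\beta_{l-1}^\perp$, the derivation $\delta\cdot\partial_y$ preserves $\alpha_l$. Indeed, it kills $x$ and $m_{<l}$, hence the generators of $\alpha_l$. Symmetrically, $\delta\cdot\partial_x$ preserves $\beta_l$ for $\delta\in\alpha_{l-1}^\perp$.
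3. The rows of $\Phi'(z)$ lie in $\alpha_k$, because the holder of $y$ outputs $\Phi$.

Use $(x,z)$ as coordinates. Expand the elements of $\mathbb K$ as Puiseux series in $1/x_1$, with coefficients algebraic over $\mathbb C(x_2,\dots,x_N,z)$. Call a series bounded if it has no positive power of $x_1$. Replace each subspace by the space of constant terms of its bounded vectors.

The bounded elements form a valuation ring, so this replacement preserves dimensions, inclusions and orthogonal complements. All coordinate derivatives preserve boundedness and commute with taking constant terms. Properties 1 and 3 clearly survive. For property 2, lift $\delta$ and a vector of the new $\alpha_l$ to bounded vectors of the old spaces, apply the old property, and take constant terms.

Repeat this for $x_2,\dots,x_N$. The resulting spaces are algebraic in $z$ alone, and the original $\partial_x$ and $\partial_y$ both act on them as $\partial_z$. Put $\Lambda_l=\alpha_l+\beta_l$. By property 2, differentiation along $\Lambda_{l-1}^\perp$ preserves $\Lambda_l$.

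Near any real point outside a proper algebraic set, the $\Lambda_l$ are holomorphic families of subspaces. We construct linear queries by induction. Suppose the answers $s$ so far form a submersion whose fibres have tangent space $\Lambda_{l-1}^\perp$. Then $\Lambda_l$ is constant on each fibre. If $\Lambda_l\ne\Lambda_{l-1}$, choose a holomorphic vector $c(s)\in\Lambda_l\setminus\Lambda_{l-1}$ and query $c(s)\cdot z$. The new fibres have tangent space $\Lambda_l^\perp$.

After at most $k$ queries, property 3 shows that the answers determine $\Phi(z)$. For $z=\sum_ix_i$, each query equals $\sum_ic(s)\cdot x_i$. Its real and imaginary parts cost two scalar sums.

**Part (b).** Let $\nu(x_i)\in\mathbb R^N$ list the monomials of degrees $1$ to $D$, so $N<\binom{d+D}{D}\le\lfloor n/2\rfloor$. Polynomials symmetric in the blocks $x_i$ are generated by power sums. Hence $F=\Phi(\sum_i\nu(x_i))$ for a polynomial map $\Phi$.

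No nonzero combination of these monomials is constant, so the images of $d\nu$ at all points together span $\mathbb R^N$. A sum of at least $N$ copies of $\nu$ is therefore generically a submersion. Each side of the cut thus has a local algebraic section from its power sums to its inputs, inside the domain of the protocol.

Composing the protocol with these sections gives an algebraic protocol with $k$ words for $\Phi(x+y)$. Apply part (a), with device $i$ holding $\nu(x_i)$. The queries exist for generic $z$, and $x\mapsto\sum_i\nu(x_i)$ is generically a submersion, so the sum program exists generically. ∎
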